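\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[2]

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hbbB}{\widehat{\mathbb{B}}}
\newcommand{\hbbW}{\widehat{\mathbb{W}}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title[Rough Heston-type models and Brownian signatures]{Strong approximation of rough Heston-type models with Brownian signatures: the sharp threshold}
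\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  We consider nonnegative solutions of the stochastic Volterra equation with fractional kernel of index $H\in(0,\frac12)$, mean-reverting affine drift, nonzero data and diffusion coefficient $\nu v^\gamma$, where $\gamma\in[\frac12,1]$. We prove that linear functionals of the time-extended Brownian signature approximate these solutions in $L^p$ if and only if $\gamma\ge 1/(1+2H)$. The same condition is equivalent to pathwise uniqueness and to strong existence. Below the threshold, a solution keeps a positive distance from all functionals of any Brownian motion or L\'evy process of the underlying filtration. In particular, for every $H\in(0,\frac12)$ the rough Heston model has no strong solution, is not pathwise unique, and cannot be realised in a Brownian filtration of any dimension. This does not preclude approximation in law.
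\end{abstract}

\maketitle

\section{Introduction}

A signature model describes a random quantity, such as a price or a volatility, as a finite linear combination of iterated integrals of time and of a driving noise. The noise is most often a Brownian motion, see \cite{Cuchiero2023,AbiJaberGerard}, and sometimes a L\'evy process, see \cite{Cuchiero2025}. These models are linear in their parameters, which makes them convenient to calibrate, and they are meant to be flexible enough to replace the parametric models of mathematical finance.

This flexibility is made precise by universal approximation theorems. Ceylan and Pr\"omel \cite{CeylanPromel} showed that Brownian signature models are dense among the $p$-integrable processes adapted to the Brownian filtration. They deduced that such models approximate the solution of every stochastic differential equation with continuous coefficients of linear growth, provided that the equation has a unique strong solution. An $L^p$-density theorem without time extension is proved in \cite{Chevyrev2026}, and convergence rates are studied in \cite{Horvath2026,AbiJaber2026}.

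To apply these theorems to Brownian signatures, one has to know that the target is a functional of a Brownian motion. Many financial models are constructed only as weak solutions, and then this is a question in its own right. A prominent example is the rough Heston model \cite{Jaisson2016,ElEuch2019}. Its variance process is the case $\gamma=\frac12$ of the stochastic Volterra equation
\begin{equation}\label{eq:SVE}
  V_t=v_0+\int_0^tK(t-s)(\theta-\lambda V_s)\dd s+\nu\int_0^tK(t-s)V_s^\gamma\dd W_s,\qquad t\in[0,T],
\end{equation}
where $V\ge0$ and $K(t)=t^{H-1/2}/\Gamma(H+\frac12)$. Throughout the paper we assume that
\begin{equation}\label{eq:parameters}
  H\in(0,\tfrac12),\qquad \gamma\in[\tfrac12,1],\qquad T,\nu>0,\qquad v_0,\theta,\lambda\ge0,\qquad v_0+\theta>0.
\end{equation}
Weak solutions exist, and for $\gamma=\frac12$ they are unique in law \cite{ALP}. By the work of Mytnik and Salisbury \cite{MytnikSalisbury} and its extension by Pr\"omel and Scheffels \cite{PromelScheffels}, pathwise uniqueness holds when $\gamma$ is strictly larger than
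\begin{equation*}
  \gamma_H:=\frac{1}{1+2H}.
\end{equation*}
Since $\gamma_H>\frac12$, these results never cover the rough Heston model. To our knowledge, its strong existence and pathwise uniqueness have remained open.

Our main contribution is a negative answer to both questions (Theorem~\ref{thm:negative} and Corollary~\ref{cor:Heston}). If $\gamma<\gamma_H$, then \eqref{eq:SVE} has no strong solution and pathwise uniqueness fails, however small $T$ is. Changing the noise does not help. For every solution $V$ there is a constant $\delta>0$, depending only on the parameters and the law of $V$, such that
\begin{equation*}
  \E\Bigl[\int_0^T|V_t-\bl(\hbbB_t)|\dd t\Bigr]\ge\delta
\end{equation*}
for every Brownian motion $B$ of the underlying filtration and every linear functional $\bl$ of its time-extended signature $\hbbB$. Here $B$ may have any dimension and any adapted correlation with $W$. The bound persists for arbitrary functionals of $B$ and for L\'evy noise. The reason is a property of the martingale $\int V^\gamma\dd W$: started at a suitable time, its running minimum has a nontrivial absolutely continuous part. This cannot happen in a Brownian filtration.

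The closest earlier results that we know concern stochastic heat equations. Pathwise uniqueness fails for signed solutions below the H\"older exponent $\frac34$ \cite{MMP}. For nonnegative solutions with immigration it fails below the exponent $\frac12$ \cite{BMP} and, by a theorem of Chen \cite{Chen2015}, at the exponent $\frac12$. Those proofs construct two solutions from approximating systems and show that they separate. We analyse a single, arbitrary solution instead. The last part of our argument adapts the coupling method introduced by Tsirelson \cite{Tsirelson1997,Tsirelson1998} for Walsh's Brownian motion, in the form developed in \cite{BEKSY} and applied by Warren \cite{Warren1999} to sticky Brownian motion.

Our second contribution shows that the threshold is exact (Theorem~\ref{thm:positive}). If $\gamma\ge\gamma_H$, then \eqref{eq:SVE} is pathwise unique, and linear functionals of the signature of $(t,W_t)$ approximate the solution in $L^p$ for all $p\in[1,\infty)$. The critical case $\gamma=\gamma_H$ is not contained in \cite{MytnikSalisbury,PromelScheffels}. Our proof avoids the multiscale analysis of \cite{MytnikPerkins} on which these papers build. It rests on an $L^1$-stability estimate whose constant is polynomial, rather than exponential, in the Lipschitz constant of the diffusion coefficient.

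For financial modelling, these results mark a limit of universality. Brownian signature models, multifactor Markovian models and Euler schemes all fail to converge strongly to the rough Heston model. The results do not restrict approximation in law, which is what the pricing of European options relies on; see Remark~\ref{rem:scope}.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:prelim} fixes the notation and collects the facts we use on signatures and Volterra equations. Section~\ref{sec:positive} treats the case $\gamma\ge\gamma_H$. Section~\ref{sec:negative}, which can be read independently of Section~\ref{sec:positive}, treats the case $\gamma<\gamma_H$ and the rough Heston model. Appendix~\ref{sec:appendix} contains two lemmas on filtrations.

\section{Preliminaries}\label{sec:prelim}

All processes are indexed by $[0,T]$, and all filtered probability spaces $(\Omega,\cF,(\cF_t),\P)$ satisfy the usual conditions. A Brownian motion or L\'evy process \emph{of the filtration} is an adapted one whose increments after time $s$ are independent of $\cF_s$, for every $s$. For $p\in[1,\infty)$, let $\cH^p$ be the space of real-valued progressively measurable processes $Y$ with
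\begin{equation*}
  \|Y\|_{\cH^p}^p:=\E\Bigl[\int_0^T|Y_t|^p\dd t\Bigr]<\infty.
\end{equation*}
Identities in $\cH^p$ are understood $\d t\otimes\d\P$-almost everywhere.

\subsection{Essentials on Brownian signatures}

Let $B=(B^1,\dots,B^d)$ be a Brownian motion with augmented natural filtration $(\cF^B_t)$, and put $B^0_t:=t$. The time-extended signature $\hbbB$ has the coordinates $\langle e_\emptyset,\hbbB_t\rangle:=1$ and
\begin{equation*}
  \langle e_I,\hbbB_t\rangle:=\int_{0<t_1<\dots<t_n<t}\circ\,\d B^{i_1}_{t_1}\cdots\circ\d B^{i_n}_{t_n},\qquad I=(i_1,\dots,i_n)\in\{0,\dots,d\}^n.
\end{equation*}
A \emph{Brownian signature model} is a finite linear combination $\bl(\hbbB_t)=\sum_I\ell_I\langle e_I,\hbbB_t\rangle$ with constant real coefficients. By the shuffle identity, these processes form an algebra. We use the universal approximation theorem of \cite{CeylanPromel} in the following form and include a short proof.

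\begin{proposition}\label{prop:UAT}
  Let $p\in[1,\infty)$ and let $Y\in\cH^p$ be $(\cF_t^B)$-progressively measurable. For every $\epsilon>0$ there is a linear functional $\bl$ with $\|Y-\bl(\hbbB)\|_{\cH^p}<\epsilon$.
\end{proposition}

\begin{proof}
  Let $q$ be the conjugate exponent, and let $Z\in L^q(\d t\otimes\d\P)$ be an $(\cF^B_t)$-progressively measurable process that annihilates all signature models. By the Hahn--Banach theorem, it suffices to show that $Z=0$. The processes $t$ and $G^{i,k}_t:=\int_0^ts^k\dd B^i_s$, for $1\le i\le d$ and $k\in\N_0$, are signature models. Hence $\int_0^Tt^n\E[Z_tP(G_t)]\dd t=0$ for all $n\in\N_0$ and all monomials $P$. Thus, for almost every $t$, we have $\E[Z_tP(G_t)]=0$ for all $P$. The Gaussian variables $G_t^{i,k}$ generate $\cF^B_t$ up to null sets, so their polynomials are dense in $L^p(\cF_t^B)$, see \cite[Chapter~2]{Janson}. It follows that $Z_t=0$.
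\end{proof}

\subsection{Essentials on stochastic Volterra equations}

We write
\begin{equation*}
  \alpha:=H+\tfrac12\in(\tfrac12,1),\qquad K(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad L(t):=\frac{t^{-\alpha}}{\Gamma(1-\alpha)}.
\end{equation*}
Then $\gamma_H=1/(2\alpha)$, $K\in L^2(0,T)$, $L\in L^1(0,T)$ and $L*K=1$, where $(f*h)(t):=\int_0^tf(t-s)h(s)\dd s$.

Let $W$ be a one-dimensional Brownian motion of the filtration. Consider a semimartingale with $Z_0=0$ and $\d Z_t=j_t\dd t+u_t\dd W_t$, where $u\in\cH^2$ and $j$ is progressively measurable with
\begin{equation*}
  \|j\|_{1,2}:=\int_0^T\|j_t\|_{L^2(\P)}\dd t<\infty.
\end{equation*}
Note that $\|j\|_{\cH^1}\le\|j\|_{1,2}\le\sqrt T\|j\|_{\cH^2}$. For $f\in L^2(0,T)$, the convolution $(f*\d Z)_t:=\int_0^tf(t-s)\dd Z_s$ defines an element of $\cH^2$. By It\^o's isometry and the inequalities of Minkowski and Young,
\begin{equation}\label{eq:Young}
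  \|f*\d Z\|_{\cH^2}\le\|f\|_{L^2(0,T)}\bigl(\|j\|_{1,2}+\|u\|_{\cH^2}\bigr).
\end{equation}
The stochastic Fubini theorem gives $h*(f*\d Z)=(h*f)*\d Z$ for $h\in L^1(0,T)$. Convolution with $L$ is injective because $K*L=1$. Therefore, for $D\in\cH^2$,
\begin{equation}\label{eq:inversion}
  D=K*\d Z\qquad\Longleftrightarrow\qquad L*D=Z.
\end{equation}

\begin{definition}
  A solution of \eqref{eq:SVE} consists of a filtered probability space, a Brownian motion $W$ of its filtration, and a nonnegative continuous adapted process $V$ satisfying \eqref{eq:SVE}. It is strong if $V$ is adapted to $(\cF^W_t)$. Pathwise uniqueness holds if any two solutions on the same filtered probability space and with the same $W$ are indistinguishable.
\end{definition}

We use the following results of Abi Jaber, Larsson and Pulido \cite[Sections~3, 6 and~7]{ALP}.
\begin{enumerate}
  \item[(F1)] Equation \eqref{eq:SVE} has a solution. Every solution satisfies $\sup_{t\le T}\E[V_t^p]<\infty$ for all $p\in[1,\infty)$.
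  \item[(F2)] If $\nu v^\gamma$ is replaced by a Lipschitz function on $\R$, the equation has a unique continuous real-valued solution. This solution is strong and has bounded moments of all orders.
  \item[(F3)] For $\gamma=\frac12$, the law of $V$ is unique, and so is the joint law of $V$ and the price process $S$ defined in \eqref{eq:price} below.
\end{enumerate}
For a solution $(V,W)$, the \emph{driving martingale} $N_t:=\nu\int_0^tV_s^\gamma\dd W_s$ is square integrable. By \eqref{eq:inversion} and continuity, almost surely
\begin{equation}\label{eq:N}
  N_t=(L*V)_t-\int_0^t\bigl(v_0L(s)+\theta-\lambda V_s\bigr)\dd s,\qquad t\in[0,T].
\end{equation}
In particular, $N$ is a non-anticipative functional of $V$ alone.

\section{Approximation at and above the critical exponent}\label{sec:positive}

In this section we compare a solution of \eqref{eq:SVE} with the solution of a Lipschitz equation. Their difference solves a linear equation, which we study first.

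\subsection{Linear Volterra equations}

Let $\eta$ be bounded and progressively measurable, let $\zeta\in\cH^2$, and let $j$ be progressively measurable with $\|j\|_{1,2}<\infty$. We consider the equation
\begin{equation}\label{eq:linear}
  D=K*\d Z,\qquad \d Z_t=(j_t-\lambda D_t)\dd t+(\zeta_t+\eta_tD_t)\dd W_t,\qquad Z_0=0.
\end{equation}
The point of the next lemma is that its bound does not involve $\eta$. Deriving positivity from resolvents of the first kind is an idea used in \cite{ALP}.

\begin{lemma}\label{lem:linear}
  Equation \eqref{eq:linear} has a unique solution $D\in\cH^2$, and $D$ depends linearly on $(j,\zeta)$. If $\zeta=0$, then
  \begin{equation*}
    \|D\|_{\cH^1}\le\|K\|_{L^1(0,T)}\|j\|_{\cH^1}.
  \end{equation*}
\end{lemma}

\begin{proof}
  \textit{Step~1.} For $h\ge0$ put $K_h:=K(\cdot+h)\le K$. Equip $\cH^2$ with the equivalent norm $\|e^{-\kappa\,\cdot}D\|_{\cH^2}$. By \eqref{eq:Young}, the linear map $D\mapsto K_h*(-\lambda D\dd t+\eta D\dd W)$ has norm at most
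  \begin{equation*}
    (\lambda\sqrt T+\|\eta\|_\infty)\,\|e^{-\kappa\,\cdot}K\|_{L^2(0,T)},
  \end{equation*}
  which is at most $\frac12$ for large $\kappa$. So \eqref{eq:linear} with kernel $K_h$ has a unique solution $(D^h,Z^h)$, and it is linear in $(j,\zeta)$. Write $(D,Z):=(D^0,Z^0)$. We have
  \begin{equation*}
    D^h-D=K_h*(\d Z^h-\d Z)+(K_h-K)*\d Z,
  \end{equation*}
  and $K_h\to K$ in $L^2(0,T)$. Hence $D^h\to D$ in $\cH^2$ as $h\to0$.

  \textit{Step~2.} Let $\zeta=0$, $j\ge0$ and $h>0$. We claim that $D^h\ge0$. The kernel $K_h$ is completely monotone, with $k:=K_h(0)\in(0,\infty)$. By \cite[Chapter~5, Theorem~5.4]{GLS}, there is a locally integrable, completely monotone function $L_h$ such that
  \begin{equation*}
    k^{-1}K_h+L_h*K_h=1.
  \end{equation*}
  Differentiation gives $kL_h+K_h'*L_h=-k^{-1}K_h'$. As $K_h$ is smooth on $[0,T]$, this shows that $L_h\in C^1([0,T])$. Moreover, $L_h'\le0$. From $D^h=K_h*\d Z^h$ we obtain $k^{-1}D^h+L_h*D^h=Z^h$. Thus $D^h$ has a version that is a continuous semimartingale, with $D^h_0=0$ and
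  \begin{equation*}
    \d D^h_t=D^h_t\dd R_t+k\bigl(j_t+(|L_h'|*D^h)_t\bigr)\dd t,\qquad \d R_t:=k\eta_t\dd W_t-k(\lambda+L_h(0))\dd t.
  \end{equation*}
  With the stochastic exponential $\cE:=\cE(R)>0$, variation of constants yields
  \begin{equation*}
    D^h_t=k\,\cE_t\int_0^t\cE_s^{-1}\bigl(j_s+(|L_h'|*D^h)_s\bigr)\dd s.
  \end{equation*}
  For almost every $\omega$, this is a linear Volterra equation with a bounded nonnegative kernel and a nonnegative forcing term. Its solution is given by the Neumann series and is therefore nonnegative.

  \textit{Step~3.} By Steps~1 and~2, $D\ge0$ whenever $\zeta=0$ and $j\ge0$. Taking expectations in \eqref{eq:linear} gives $0\le\E[D_t]\le(K*\E[j])(t)$ for almost every $t$, which implies the estimate. For general $j$, apply this to $j^+$ and $j^-$.
\end{proof}

We now allow an additive error in the noise. On short intervals it is controlled by It\^o's isometry. After such an interval, its effect can be rewritten as a drift, to which Lemma~\ref{lem:linear} applies.

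\begin{proposition}[Polynomial stability]\label{prop:stability}
  Let $j=0$ and $|\eta|\le\Lambda$ for some $\Lambda\ge1$. Then the solution of \eqref{eq:linear} satisfies
  \begin{equation*}
    \|D\|_{\cH^1}\le C\Lambda^{1/(2H)}\|\zeta\|_{\cH^2},
  \end{equation*}
  where $C$ depends only on $H$, $T$ and $\lambda$.
\end{proposition}

\begin{proof}
  The constant $C$ may change from line to line. Let $n\in\N$ be minimal such that $\tau:=T/n$ satisfies
  \begin{equation}\label{eq:tau}
    (\lambda\sqrt T+\Lambda)\|K\|_{L^2(0,2\tau)}\le\tfrac12.
  \end{equation}
  Since $\|K\|_{L^2(0,2\tau)}$ is a constant multiple of $\tau^H$, we have $n\le C\Lambda^{1/H}$. In Steps~1 and~2 we show that
  \begin{equation}\label{eq:block}
    \|D\|_{\cH^1}\le C\|\zeta\|_{\cH^2}\qquad\text{if $\zeta$ vanishes outside an interval }[t_0,t_0+\tau]\subset[0,T].
  \end{equation}

  \textit{Step~1.} By uniqueness, $D=0$ on $[0,t_0]$. On $\Delta:=[t_0,t_0+2\tau]\cap[0,T]$, the equation involves only the values of $K$ on $(0,2\tau)$. Thus \eqref{eq:Young} and \eqref{eq:tau} give
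  \begin{equation*}
    \|D\one_\Delta\|_{\cH^2}\le\tfrac12\|D\one_\Delta\|_{\cH^2}+C\tau^H\|\zeta\|_{\cH^2}.
  \end{equation*}
  By the Cauchy--Schwarz inequality,
  \begin{equation}\label{eq:short}
    \int_\Delta\|D_s\|_{L^2(\P)}\dd s\le C\tau^\alpha\|\zeta\|_{\cH^2}.
  \end{equation}
  This proves \eqref{eq:block} if $t_0+2\tau\ge T$.

  \textit{Step~2.} Suppose that $t_0+2\tau<T$. Since $\|L\|_{L^1(0,2\tau)}\le C\tau^{1-\alpha}$, estimate \eqref{eq:short} gives
  \begin{equation*}
    \frac1\tau\int_{t_0+\tau}^{t_0+2\tau}\int_0^cL(c-s)\|D_s\|_{L^2(\P)}\dd s\dd c\le C\|\zeta\|_{\cH^2}.
  \end{equation*}
  In view of \eqref{eq:inversion}, we can fix a deterministic $c\in[t_0+\tau,t_0+2\tau]$ such that $(L*D)_c=Z_c$ almost surely and
  \begin{equation}\label{eq:mass}
    \int_0^cL(c-s)\|D_s\|_{L^2(\P)}\dd s\le C\|\zeta\|_{\cH^2}.
  \end{equation}
  Define
  \begin{equation*}
    \tilde D:=D\one_{(c,T]},\qquad \tilde j_t:=\one_{\{t>c\}}\int_0^c|L'(t-s)|D_s\dd s.
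  \end{equation*}
  Since $\int_c^T|L'(t-s)|\dd t\le L(c-s)$, estimate \eqref{eq:mass} shows that $\|\tilde j\|_{1,2}\le C\|\zeta\|_{\cH^2}$. For almost every $t>c$,
  \begin{align*}
    (L*\tilde D)_t&=Z_t-Z_c+\int_0^c\bigl(L(c-s)-L(t-s)\bigr)D_s\dd s\\
    &=\int_0^t(\tilde j_s-\lambda\tilde D_s)\dd s+\int_0^t\eta_s\tilde D_s\dd W_s,
  \end{align*}
  where we used that $\zeta$ vanishes after $c$. The first and last expressions also agree for $t\le c$, where both are zero. By \eqref{eq:inversion}, $\tilde D$ solves \eqref{eq:linear} with data $(\tilde j,0)$. Lemma~\ref{lem:linear} gives $\|\tilde D\|_{\cH^1}\le C\|\zeta\|_{\cH^2}$. Together with \eqref{eq:short}, this proves \eqref{eq:block}.

  \textit{Step~3.} For general $\zeta$, linearity and \eqref{eq:block} give
  \begin{equation*}
    \|D\|_{\cH^1}\le C\sum_{i=1}^n\|\zeta\one_{((i-1)\tau,i\tau]}\|_{\cH^2}\le C\sqrt n\,\|\zeta\|_{\cH^2}\le C\Lambda^{1/(2H)}\|\zeta\|_{\cH^2}.\qedhere
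  \end{equation*}
\end{proof}

\subsection{Pathwise uniqueness and signature approximation}

\begin{theorem}[Approximation for $\gamma\ge\gamma_H$]\label{thm:positive}
  Assume \eqref{eq:parameters} and $\gamma\ge 1/(1+2H)$. Then pathwise uniqueness holds for \eqref{eq:SVE}, and every solution $(V,W)$ is strong. For every $p\in[1,\infty)$ and $\epsilon>0$ there is a linear functional $\bl$ such that
  \begin{equation*}
    \E\Bigl[\int_0^T|V_t-\bl(\hbbW_t)|^p\dd t\Bigr]<\epsilon.
  \end{equation*}
\end{theorem}

\begin{proof}
  For $h\in(0,1)$, set $\sigma_h(v):=\nu\min\{v^\gamma,h^{\gamma-1}v\}$ for $v\ge0$ and $\sigma_h(v):=0$ for $v<0$. This function has Lipschitz constant $\nu h^{\gamma-1}$, and
  \begin{equation*}
    |\nu v^\gamma-\sigma_h(v)|\le\nu h^\gamma\one_{\{0<v<h\}},\qquad v\ge0.
  \end{equation*}
  Let $(V,W)$ be any solution, and let $V^h$ be the strong solution from (F2) with coefficient $\sigma_h$ and the same $W$. Then $D:=V-V^h$ belongs to $\cH^2$ and solves \eqref{eq:linear} with
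  \begin{equation*}
    j=0,\qquad \zeta=\nu V^\gamma-\sigma_h(V),\qquad \eta=\frac{\sigma_h(V)-\sigma_h(V^h)}{V-V^h}\one_{\{V\ne V^h\}}.
  \end{equation*}
  Proposition~\ref{prop:stability} with $\Lambda=(1+\nu)h^{\gamma-1}$ yields
  \begin{equation}\label{eq:rate}
    \|V-V^h\|_{\cH^1}\le C\,h^{\frac{(1+2H)\gamma-1}{2H}}\Bigl(\int_0^T\P(0<V_t<h)\dd t\Bigr)^{1/2},
  \end{equation}
  with $C$ independent of $h$. The exponent of $h$ is nonnegative, and the integral tends to zero as $h\to0$ by dominated convergence. So every solution driven by $W$ is the $\cH^1$-limit of the same family $(V^h)$ of $(\cF_t^W)$-adapted processes. By continuity of paths, pathwise uniqueness holds and $V$ is $(\cF^W_t)$-adapted. The last assertion follows from (F1) and Proposition~\ref{prop:UAT}.
\end{proof}

\begin{remark}
  A $\gamma$-H\"older function $\sigma$ on $\R$ can be approximated uniformly within $Ch^\gamma$ by a function with Lipschitz constant $Ch^{\gamma-1}$. For real-valued solutions with diffusion coefficient $\sigma$, the same proof gives \eqref{eq:rate} without the last factor. For constant initial data and the drift considered here, this recovers the pathwise uniqueness for $\gamma>\gamma_H$ proved in \cite{MytnikSalisbury,PromelScheffels}. At $\gamma=\gamma_H$ we use the power form of the coefficient, and we make no claim for general H\"older functions.
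\end{remark}

\section{Failure of approximation below the critical exponent}\label{sec:negative}

We first show that for $\gamma<\gamma_H$ the driving martingale has a running minimum with an absolutely continuous part. We then prove that such a martingale cannot be approximated by Brownian functionals, and finally apply this to \eqref{eq:SVE}.

\subsection{The running minimum of the driving martingale}

In this subsection, $(V,W)$ is a solution of \eqref{eq:SVE} with $\gamma<\gamma_H$, that is, $2\alpha\gamma<1$. We set
\begin{equation*}
  Q_t:=\int_0^t(t-r)^{-1-\alpha}V_r\dd r\in[0,\infty],\qquad t\in(0,T].
\end{equation*}
Since $V$ is continuous, $Q_t<\infty$ implies $V_t=0$.

\begin{lemma}\label{lem:Q}
  For every $t\in(0,T]$ we have $\P(Q_t<\infty)>0$.
\end{lemma}

\begin{proof}
  Fix $t$. Since $2\alpha\gamma<1$, we can choose $q>\alpha$ such that
  \begin{equation*}
    \beta:=\tfrac12\bigl(1+\alpha+q(2\gamma-1)\bigr)<1.
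  \end{equation*}
  For $u\in[0,t)$ define
  \begin{equation*}
    \phi(u):=(t-u)^{-\beta},\qquad M_u:=\int_0^u\phi(s)\dd N_s,\qquad G_u:=\int_0^u(t-r)^{-1-\alpha}V_r\dd r.
  \end{equation*}
  Below, $c_0,\dots,c_4$ are finite positive deterministic constants that do not depend on $u$.

  \textit{Step~1.} We bound $M$ from below in terms of $G$. By \eqref{eq:N}, $L*V$ is a continuous semimartingale starting at zero. Integration by parts and Fubini's theorem give
  \begin{equation*}
    \int_0^u\phi(s)\dd(L*V)_s=\int_0^uV_r\Bigl(\phi(u)L(u-r)-\int_r^u\phi'(s)L(s-r)\dd s\Bigr)\dd r.
  \end{equation*}
  After another integration by parts, the expression in parentheses equals
  \begin{equation*}
    \phi(r)L(u-r)-\int_r^u\bigl(\phi(s)-\phi(r)\bigr)|L'(s-r)|\dd s.
  \end{equation*}
  We drop the first term, extend the integral to $[r,t]$ and substitute $s=r+x(t-r)$. This bounds the expression from below by
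  \begin{equation*}
    -(t-r)^{-\alpha-\beta}\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1\frac{(1-x)^{-\beta}-1}{x^{1+\alpha}}\dd x\ \ge\ -c_1(t-r)^{-1-\alpha}.
  \end{equation*}
  The integral is finite because $\alpha,\beta<1$. For the same reason, $c_0:=\int_0^t\phi(s)(v_0L(s)+\theta)\dd s$ is finite. Since $V\ge0$ and $\lambda\ge0$, identity \eqref{eq:N} yields
  \begin{equation}\label{eq:lower}
    M_u\ge-c_0-c_1G_u,\qquad u\in[0,t).
  \end{equation}

  \textit{Step~2.} We bound $G$ in terms of $\langle M\rangle$. Distinguishing the cases $v\le(t-r)^q$ and $v>(t-r)^q$, and using $2\gamma\ge1$, we find
  \begin{equation*}
    v(t-r)^{-1-\alpha}\le(t-r)^{q-1-\alpha}+v^{2\gamma}(t-r)^{-2\beta},\qquad v\ge0.
  \end{equation*}
  The first term on the right is integrable over $[0,t]$ since $q>\alpha$. Hence
  \begin{equation}\label{eq:upper}
    G_u\le c_2+\nu^{-2}\langle M\rangle_u,\qquad u\in[0,t).
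  \end{equation}

  \textit{Step~3.} By \eqref{eq:lower} and \eqref{eq:upper}, $M_u\ge-c_3-c_4\langle M\rangle_u$ on $[0,t)$. The local martingale
  \begin{equation*}
    \cE_u:=\exp\bigl(-2c_4M_u-2c_4^2\langle M\rangle_u\bigr),\qquad u\in[0,t),
  \end{equation*}
  is therefore bounded by $e^{2c_3c_4}$, and its limit $\cE_{t-}$ has expectation one. On $\{\langle M\rangle_{t-}=\infty\}$ we have $M_u/\langle M\rangle_u\to0$ and hence $\cE_{t-}=0$. Consequently, $\P(\langle M\rangle_{t-}<\infty)\ge e^{-2c_3c_4}$. On this event, $Q_t=G_{t-}$ is finite by \eqref{eq:upper}.
\end{proof}

\begin{remark}
  Lemma~\ref{lem:Q} shows in particular that the law of $V_t$ has an atom at zero. For the square-root process, such an atom was found by Friesen, Gerhold and Wiedermann \cite{FGW}. We need the finer information that $V$ approaches zero fast enough for $Q_t$ to be finite.
\end{remark}

\begin{proposition}\label{prop:minimum}
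  There is a deterministic $t_0\in[0,T)$ such that, with positive probability, the nondecreasing function
  \begin{equation*}
    [t_0,T]\ni t\mapsto A_t:=N_{t_0}-\min_{s\in[t_0,t]}N_s
  \end{equation*}
  has a nonzero absolutely continuous part.
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:Q} and Fubini's theorem, the set $\{(t,\omega):Q_t(\omega)<\infty\}$ has positive $\d t\otimes\d\P$-measure. Fix a point of this set for which \eqref{eq:N} holds. Since $L$ is decreasing and $V\ge0$, we have for $s<t$ that
  \begin{equation*}
    (L*V)_s-(L*V)_t\ge-\int_s^tL(t-r)V_r\dd r\ge-\frac{t-s}{\Gamma(1-\alpha)}\int_s^t(t-r)^{-1-\alpha}V_r\dd r.
  \end{equation*}
  The last integral tends to zero as $s\uparrow t$. Using \eqref{eq:N} and $V_t=0$, we obtain
  \begin{equation*}
    \liminf_{s\uparrow t}\frac{N_s-N_t}{t-s}\ge v_0L(t)+\theta>0.
  \end{equation*}
  Thus $(t,\omega)$ belongs to one of the countably many measurable sets
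  \begin{equation*}
    \Gamma_{t_0,n}:=\Bigl\{(t,\omega):t>t_0\text{ and }N_s(\omega)\ge N_t(\omega)+\frac{t-s}{n}\text{ for all }s\in[t_0,t]\Bigr\},
  \end{equation*}
  where $t_0\in[0,T)$ is rational and $n\in\N$. One of them has positive measure, and we fix its $t_0$ and $n$. On this set, $A_t-A_s\ge(t-s)/n$ for all $s\in[t_0,t]$. With positive probability, the derivative of $A$ is therefore at least $1/n$ on a set of positive Lebesgue measure.
\end{proof}

\subsection{An obstruction to approximation by Brownian functionals}

Let $M$ be a continuous martingale with $M_0=0$ and $|M|\le\frac12$. We associate with $M$ the following Borel functionals of its path:
\begin{gather*}
  A_t:=-\min_{s\le t}M_s,\qquad X_t:=M_t+A_t\in[0,1],\qquad g:=\max\{t\le T:X_t=0\},\\
  a_t:=\limsup_{n\to\infty}n\bigl(A_t-A_{(t-1/n)^+}\bigr),\qquad \xi:=X_T\one_{\{a_g<\infty\}}.
\end{gather*}
The process $a$ is predictable, and $a_t=0$ whenever $X_t>0$. By the theorem of de la Vall\'ee Poussin \cite[Chapter~IV, \S9]{Saks}, the singular part of $\d A$ is carried by the set on which the derivative of $A$ is $+\infty$. Hence $\one_{\{a_t<\infty\}}\dd A_t=a_t\dd t$ is the absolutely continuous part of $\d A$.

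Let $h$ be bounded and predictable, and put $g_t:=\sup\{s<t:X_s=0\}$ for $t>0$. The balayage formula \cite[Chapter~VI, Theorem~4.2]{RevuzYor} states that $h_{g_T}X_T=\int_0^Th_{g_t}\dd X_t$. We have $g_T=g$ on $\{X_T>0\}$. Moreover, $g_t=t$ for $\d A$-almost every $t$, because $\d A$ is atomless and carried by the zero set of $X$. Taking expectations gives $\E[h_gX_T]=\E[\int_0^Th_t\dd A_t]$. Replacing $h$ by $h\one_{\{a<\infty\}}$, we arrive at
\begin{equation}\label{eq:balayage}
  \E[h_g\,\xi]=\E\Bigl[\int_0^Th_ta_t\dd t\Bigr].
\end{equation}
This identity holds in every filtration in which $M$ is a martingale.

We regard $\Psi(M):=(\xi,a)$ as a bounded random element of the separable Banach space $\mathbb B:=\R\times L^1(0,T)$, with norm $\|(x,f)\|:=|x|+\|f\|_{L^1}$. The proof of the next proposition follows the strategy of \cite{Tsirelson1997,BEKSY,Warren1999}. Two imperfectly correlated copies of $X$ cannot start an excursion at the same time, whereas two copies for which $\Psi$ is close are forced to do so.

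\begin{proposition}\label{prop:obstruction}
  Let $M$ be as above, let $B$ be a $d$-dimensional Brownian motion of the same filtration, and let $U$ be an $\cF_0$-measurable random element of a Polish space. Then every $\sigma(U,B)$-measurable random element $\Theta$ of $\mathbb B$ satisfies
  \begin{equation*}
    \E\bigl[\|\Psi(M)-\Theta\|\bigr]\ge\frac m4,\qquad\text{where}\quad m:=\E\Bigl[\int_0^Ta_t\dd t\Bigr].
  \end{equation*}
\end{proposition}

\begin{proof}
  Fix $\rho\in(0,1)$. Lemma~\ref{lem:doubling} provides two copies $(U,B,M)$ and $(U,B',M')$ of the given triple, in which $B$ and $B'$ have correlation $\rho$. The processes $M$ and $M'$ are conditionally independent given $(U,B,B')$, and they are martingales of a common filtration. Primes indicate functionals of $M'$.

  \textit{Step~1.} We show that
  \begin{equation}\label{eq:distinct}
    \E\bigl[\xi\xi'\one_{\{g=g'\}}\bigr]=0.
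  \end{equation}
  Nelson's hypercontractive inequality \cite{Nelson}, see also \cite[Chapter~5]{Janson}, states that
  \begin{equation*}
    \E[f(B)f(B')]\le\E\bigl[f(B)^{1+\rho}\bigr]^{2/(1+\rho)}
  \end{equation*}
  for every measurable $f\ge0$. Partition $[0,T]$ into intervals $\Delta_1,\dots,\Delta_n$ of equal length and set
  \begin{equation*}
    f_i(U,B):=\E[\xi\one_{\{g\in\Delta_i\}}\,|\,U,B]\in[0,1],\qquad m_i:=\E[f_i(U,B)\,|\,U].
  \end{equation*}
  By \eqref{eq:balayage}, $m_i=\E[\int_{\Delta_i}a_t\dd t\,|\,U]$. Hence $\sum_im_i\le1$ and
  \begin{equation*}
    \E\bigl[\max_im_i\bigr]\le\E\Bigl[\max_i\int_{\Delta_i}a_t\dd t\Bigr]\longrightarrow0\qquad\text{as }n\to\infty.
  \end{equation*}
  The pair $(B,B')$ is independent of $U$, so Nelson's inequality applies conditionally on $U$. With conditional independence and $f_i^{1+\rho}\le f_i$, it gives
  \begin{equation*}
    \E\bigl[\xi\xi'\one_{\{g=g'\}}\bigr]\le\sum_{i=1}^n\E\bigl[f_i(U,B)f_i(U,B')\bigr]\le\E\Bigl[\sum_{i=1}^nm_i^{\frac2{1+\rho}}\Bigr]\le\E\Bigl[\max_im_i^{\frac{1-\rho}{1+\rho}}\Bigr].
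  \end{equation*}
  Letting $n\to\infty$ proves \eqref{eq:distinct}.

  \textit{Step~2.} If $g>g'$, then $X'_g>0$. The process $h:=\one_{\{X'>0\}}$ is predictable in the common filtration, and $a'_t=0$ whenever $h_t=1$. So \eqref{eq:balayage} gives
  \begin{equation*}
    \E\bigl[\xi\one_{\{g>g'\}}\bigr]\le\E\Bigl[\int_0^T\one_{\{X'_t>0\}}a_t\dd t\Bigr]\le\E\bigl[\|a-a'\|_{L^1}\bigr].
  \end{equation*}
  The same bound holds for $\E[\xi'\one_{\{g'>g\}}]$. Since $\E[\xi]=\E[\xi']=m$ by \eqref{eq:balayage}, we conclude from \eqref{eq:distinct} that
  \begin{equation*}
    m-\tfrac12\E\bigl[|\xi-\xi'|\bigr]=\E[\xi\wedge\xi']\le2\,\E\bigl[\|a-a'\|_{L^1}\bigr].
  \end{equation*}
  In particular, $\E[\|\Psi(M)-\Psi(M')\|]\ge m/2$, and this bound does not depend on $\rho$.

  \textit{Step~3.} We may assume that $\Theta=\vartheta(U,B)$ is integrable. By the triangle inequality,
  \begin{equation*}
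    \frac m2\le2\,\E\bigl[\|\Psi(M)-\Theta\|\bigr]+\E\bigl[\|\vartheta(U,B)-\vartheta(U,B')\|\bigr].
  \end{equation*}
  The last term tends to zero as $\rho\to1$. This is clear if $\vartheta$ is bounded and continuous. It follows in general by approximation in $L^1$, since $(U,B')$ has the same law as $(U,B)$.
\end{proof}

\subsection{Non-approximability and non-existence of strong solutions}

\begin{theorem}[Non-approximability for $\gamma<\gamma_H$]\label{thm:negative}
  Assume \eqref{eq:parameters} and $\gamma<1/(1+2H)$.
  \begin{enumerate}
    \item[(i)] Let $\mu$ be the law of $V$ for some solution of \eqref{eq:SVE}. There is $\delta>0$ with the following property. If $(V,W)$ is any solution such that $V$ has law $\mu$, and $B$ is a Brownian motion or a L\'evy process of its filtration, of any finite dimension, then
    \begin{equation}\label{eq:gap}
      \E\Bigl[\int_0^T|V_t-Y_t|\dd t\Bigr]\ge\delta
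    \end{equation}
    for every $\sigma(B)$-measurable random element $Y$ of $L^1(0,T)$. In particular, \eqref{eq:gap} holds for every Brownian signature model $Y=\bl(\hbbB)$.
    \item[(ii)] Equation \eqref{eq:SVE} has no strong solution. It has no solution on a probability space whose filtration is generated by finitely or countably many independent Brownian motions, or by a finite-dimensional L\'evy process.
    \item[(iii)] Pathwise uniqueness fails. More precisely, for every solution there are two distinct solutions, on one filtered probability space and with the same Brownian motion, each having the law of the given one.
  \end{enumerate}
\end{theorem}

\begin{proof}
  \emph{(i):} Take $t_0$ from Proposition~\ref{prop:minimum}. For $R>0$ define
  \begin{equation*}
    \tau_R:=\inf\{t\ge t_0:|N_t-N_{t_0}|\ge R\}\wedge T,\qquad M_t:=\frac{N_{(t\vee t_0)\wedge\tau_R}-N_{t_0}}{2R}.
  \end{equation*}
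  Then $M$ is a continuous martingale with $M_0=0$ and $|M|\le\frac12$. By Proposition~\ref{prop:minimum}, we can fix $R$ so large that the number $m$ of Proposition~\ref{prop:obstruction} is positive. By \eqref{eq:N}, the choices of $t_0$ and $R$ and the value of $m$ depend only on $\mu$ and the parameters. Moreover, $\Psi(M)=F(V)$ for a fixed bounded Borel map $F\colon C([0,T])\to\mathbb B$.

  The uniform norm and the $L^1$-norm generate the same Borel sets of $C([0,T])$, so we may regard $\mu$ and $F$ as defined on $L^1(0,T)$. Bounded Lipschitz maps are dense in $L^1(\mu;\mathbb B)$. Choose such a map $\tilde F\colon L^1(0,T)\to\mathbb B$, with Lipschitz constant at most $\Lambda\in(0,\infty)$, for which $\int\|F-\tilde F\|\dd\mu\le m/8$. Put $\delta:=m/(8\Lambda)$.

  Let $B$ be a Brownian motion, let $U$ be as in Proposition~\ref{prop:obstruction}, and let $Y$ be $\sigma(U,B)$-measurable. With $\Theta:=\tilde F(Y)$, that proposition gives
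  \begin{equation*}
    \frac m4\le\E\bigl[\|F(V)-\tilde F(Y)\|\bigr]\le\frac m8+\Lambda\,\E\bigl[\|V-Y\|_{L^1}\bigr],
  \end{equation*}
  which is \eqref{eq:gap}. Taking $U$ constant settles the Brownian case.

  If $B$ is a L\'evy process, write $B=\Sigma B^c+J$. Here $\Sigma$ is a matrix, $B^c$ is a Brownian motion of the filtration, and $J$ is a L\'evy process of the filtration without Gaussian part. If $\Sigma=0$, we adjoin an independent $B^c$. By Lemma~\ref{lem:Levy} and L\'evy's characterisation, $M$ remains a martingale and $B^c$ a Brownian motion when $\sigma(J)$ is added to $\cF_0$. The preceding paragraph, applied with $U:=J$ and $B^c$, gives \eqref{eq:gap}.

  \emph{(ii):} By (i) with $Y=V$, the process $V$ is not measurable with respect to $W$, nor with respect to any finite-dimensional L\'evy process of its filtration. If the filtration were generated by independent Brownian motions $B^1,B^2,\dots$, then the conditional expectations $\E[V\,|\,B^1,\dots,B^d]$ would converge to $V$ in $L^1(\P;L^1(0,T))$. This contradicts (i), as $\delta$ does not depend on $d$.

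  \emph{(iii):} Apply Lemma~\ref{lem:doubling} with $B=W$, $Z=V$, constant $U$ and $\rho=1$. We obtain two copies $(V,W)$ and $(V',W)$ of the given solution, and $W$ is a Brownian motion of their common filtration. Both pairs solve \eqref{eq:SVE}, since for a continuous adapted process this property depends only on its joint law with $W$. The processes $V$ and $V'$ are conditionally independent and identically distributed given $W$. If they were almost surely equal, their conditional law would be a Dirac measure. Then $V$ would be a function of $W$, contrary to (i).
\end{proof}

Under \eqref{eq:parameters}, Theorems~\ref{thm:positive} and~\ref{thm:negative} together with (F1) show that each of the following properties is equivalent to $\gamma\ge1/(1+2H)$: pathwise uniqueness, strong existence, existence of a solution in some Brownian filtration, and approximability of a solution by Brownian signature models in $\cH^p$, for one or for all $p\in[1,\infty)$.

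\subsection{Application to the rough Heston model}

The rough Heston model consists of a solution $(V,W)$ of \eqref{eq:SVE} with $\gamma=\frac12$ and the price process
\begin{equation}\label{eq:price}
  \d S_t=S_t\sqrt{V_t}\,\bigl(\varrho\dd W_t+\sqrt{1-\varrho^2}\dd W^\perp_t\bigr),\qquad S_0=s_0>0,
\end{equation}
where $\varrho\in[-1,1]$ and $(W,W^\perp)$ is a two-dimensional Brownian motion of the filtration.

\begin{corollary}\label{cor:Heston}
  Assume \eqref{eq:parameters} with $\gamma=\frac12$. The variance equation of the rough Heston model has no strong solution, is not pathwise unique, and has no solution in a Brownian filtration of finite or countable dimension. There is $\delta>0$, depending only on $T$ and the model parameters, such that
  \begin{equation*}
    \E\Bigl[\int_0^T|V_t-\bl(\hbbB_t)|\dd t\Bigr]\ge\delta\qquad\text{and}\qquad\E\Bigl[\int_0^T|S_t-\bl(\hbbB_t)|\dd t\Bigr]\ge\delta
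  \end{equation*}
  for every realisation of the model, every finite-dimensional Brownian motion $B$ of its filtration, and every linear functional $\bl$. Both bounds remain true when $\bl(\hbbB)$ is replaced by any $\sigma(B)$-measurable random element of $L^1(0,T)$.
\end{corollary}

\begin{proof}
  Since $\frac12<\gamma_H$, the assertions on $V$ follow from Theorem~\ref{thm:negative} and the uniqueness in law (F3). We have $\langle\log S\rangle_t=\int_0^tV_s\dd s$, so $V$ is almost surely a Borel function of the path of $S$. By (F3), this function and the law of $S$ do not depend on the realisation. Hence $\Psi(M)$ is a fixed bounded Borel function of $S$, and the Lipschitz approximation in the proof of Theorem~\ref{thm:negative}~(i) applies with $S$ in place of $V$.
\end{proof}

\begin{remark}\label{rem:scope}
  For Brownian $B$, the proof of \eqref{eq:gap} uses only the law of $V$ and the fact that $N$ and $B$ are martingales of one filtration. The latter holds under every bicausal coupling of $V$ and $B$; see \cite{BKR} for this notion. Thus $\delta$ is also a lower bound for the bicausal Wasserstein distance, with $L^1$-cost, between $V$ with its natural filtration and any process equipped with a Brownian filtration. No such bound is claimed for general couplings. For instance, the multifactor models of \cite{AbiJaberElEuch} are strong solutions and converge in law to the rough Heston model, although by Corollary~\ref{cor:Heston} they cannot converge to it strongly. Our proof gives no explicit value of $\delta$.
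\end{remark}

\begin{remark}
  The obstruction lies in the choice of the driving noise. Let $\lambda=0$ for simplicity, so that $V=v_0+\theta\,(K*1)+K*\d N$. Approximate $K$ and $K*1$ by polynomials in $L^2(0,T)$. By \eqref{eq:Young}, $V$ is an $\cH^2$-limit of linear combinations of the processes $t^k$ and $\int_0^t(t-s)^k\dd N_s$. These are multiples of signature coordinates of $(t,N_t)$. So the time-extended signature of the driving martingale approximates $V$ for every $\gamma\in[\frac12,1]$.
\end{remark}

\appendix
\section{Auxiliary results on filtrations}\label{sec:appendix}

The first lemma is the gluing construction of Yamada and Watanabe \cite{YW}, carried out over two correlated Brownian motions.

\begin{lemma}\label{lem:doubling}
  Let $B$ be a $d$-dimensional Brownian motion of a filtration $(\cF_t)$, let $Z$ be a continuous adapted real-valued process, and let $U$ be an $\cF_0$-measurable random element of a Polish space. For every $\rho\in[0,1]$ there is a probability space carrying $(U,B,Z,B',Z')$ with the following properties.
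  \begin{enumerate}
    \item[(i)] Both $(U,B,Z)$ and $(U,B',Z')$ have the law of the given triple.
    \item[(ii)] $B'=\rho B+\sqrt{1-\rho^2}\,\tilde B$, where $\tilde B$ is a Brownian motion independent of $(U,B,Z)$.
    \item[(iii)] Given $(U,B,B')$, the pair $(Z,Z')$ has law $\pi(U,B)\otimes\pi(U,B')$, where $\pi$ is the conditional law of $Z$ given $(U,B)$.
    \item[(iv)] $B$ and $B'$ are Brownian motions of the usual augmentation of the filtration
    \begin{equation*}
      \sigma\bigl(U,(B_r,Z_r,B'_r,Z'_r)_{r\le t}\bigr),\qquad t\in[0,T].
    \end{equation*}
    If $Z$ is an $(\cF_t)$-martingale, then $Z$ and $Z'$ are martingales of this filtration.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Start from $(U,B,Z)$, adjoin an independent $\tilde B$, and define $B'$ by (ii). Conditionally on these variables, sample $Z'$ from $\pi(U,B')$. Since $U$ is independent of $(B,\tilde B)$, properties (i)--(iii) hold. The joint law is invariant under exchanging $(B,Z)$ and $(B',Z')$.

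  For (iv), let $M$ be a component of $B$, or let $M=Z$ if $Z$ is a martingale. Fix $s<t$. Let $\Phi$ be a bounded measurable function of $(U,B|_{[0,s]},Z|_{[0,s]})$, and let $\Phi'$ be one of $(U,B'|_{[0,s]},Z'|_{[0,s]})$. On the original space, the increments of $B$ after time $s$ are independent of $\cF_s$. Hence, by the construction of $Z'$ and by (i),
  \begin{equation*}
    \E[\Phi'\,|\,U,B,Z,\tilde B]=\E[\Phi'\,|\,U,B']=f(U,B'|_{[0,s]})
  \end{equation*}
  for a bounded measurable $f$. Integrating out $\tilde B$ gives $\E[\Phi'\,|\,U,B,Z]=\tilde f(U,B|_{[0,s]})$ for a bounded measurable $\tilde f$. Therefore
  \begin{equation*}
    \E[(M_t-M_s)\Phi\Phi']=\E\bigl[(M_t-M_s)\Phi\,\tilde f(U,B|_{[0,s]})\bigr]=0.
  \end{equation*}
  By the monotone class theorem, $M$ is a martingale of the joint filtration. Being continuous, it is also a martingale of the usual augmentation. Symmetry and L\'evy's characterisation complete the proof.
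\end{proof}

\begin{lemma}\label{lem:Levy}
  Let $J$ be a finite-dimensional L\'evy process of $(\cF_t)$ without Gaussian part. Every continuous square-integrable $(\cF_t)$-martingale $M$ is a martingale of the usual augmentation of $(\cF_t\vee\sigma(J))_{t\in[0,T]}$.
\end{lemma}

\begin{proof}
  Fix $s<t$ and a deterministic vector-valued step function $h$ on $[s,T]$. The process
  \begin{equation*}
    \Xi_u:=\frac{\exp\bigl(\mathrm i\int_s^uh_r\cdot\d J_r\bigr)}{\E\bigl[\exp\bigl(\mathrm i\int_s^uh_r\cdot\d J_r\bigr)\bigr]},\qquad u\in[s,T],
  \end{equation*}
  is a bounded martingale. By It\^o's formula its continuous martingale part vanishes, so $[M,\Xi]=0$ and $M\Xi$ is a martingale. Hence
  \begin{equation*}
    \E[(M_t-M_s)\Xi_T\,|\,\cF_s]=\E[(M_t-M_s)\Xi_t\,|\,\cF_s]=0.
  \end{equation*}
  The products of bounded $\cF_s$-measurable variables with variables of the form $\Xi_T$ span a dense subspace of the complex space $L^2(\cF_s\vee\sigma(J))$. Thus $\E[M_t-M_s\,|\,\cF_s\vee\sigma(J)]=0$, and continuity of $M$ allows us to pass to the usual augmentation.
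\end{proof}

\end{document}
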